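\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Root-$n$ concentration for two time scale stochastic approximation with a nonparametric fast iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear two time scale stochastic approximation with controlled Markov noise when the fast iterate is a function of $d$ variables, such as a critic on a continuous state space. Although this iterate can converge much more slowly than $n^{-1/4}$, we obtain for the slow iterate an all-time concentration bound at the scale $n^{-1/2}$, and the Gaussian limit of an ideally debiased scheme. The smoothness required is half of what the $n^{-1/4}$ rule demands, and no method can do with less. If the increments are affine in the fast iterate, the usual recursion suffices. Otherwise we combine a few copies of the fast iterate with different stepsizes. The proof uses a version of Alekseev's formula for polynomial observables whose constants do not grow with the dimension.
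\end{abstract}

\section{Introduction}

Let $\{S_n\}$ be a Markov chain on $[0,1]^d$ controlled by a parameter $y_n\in\mathbb{R}^q$. Let $\omega_{n+1}=(S_n,U_{n+1},S_{n+1})$, where $U_{n+1}$ is a side observation such as an action and a reward. We study the iterations
\begin{align}
x_{n+1}&=x_n+a_n\,\Pi_n(\cdot,S_n)\,H(\omega_{n+1},x_n,y_n),\label{fast}\\
y_{n+1}&=y_n+b_n\,G(\omega_{n+1},x_n,y_n),\label{slow}
\end{align}
with $b_n/a_n\to0$. The fast iterate is a function $x_n:[0,1]^d\to\mathbb{R}^m$. For $\omega=(s,u,s')$, the symbol $H(\omega,x,y)$ stands for $H(\omega,z,z',y)$ at $z=x(s)$, $z'=x(s')$, and likewise for $G$. The function $\Pi_n(\cdot,\cdot)$ is the kernel of the $L^2$ projection onto piecewise polynomials, on a partition that is refined as $n$ grows.

Given the past $\mathcal F_n$, the law of $\omega_{n+1}$ is $P_{y_n}(S_n,\cdot)$. For frozen $y$, let $\varrho_y$ be the stationary density of the state and $\pi_y$ the stationary law of $\omega$. The associated singularly perturbed ODE is $\dot x=h(x,y)$, $\dot y=\epsilon g(x,y)$, where
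\[
h(x,y)(s)=\varrho_y(s)\int H(\omega,x,y)P_y(s,d\omega),\qquad g(x,y)=\pi_yG(\cdot,x,y).
\]
Let $(x^*,y^*)$ be a stable equilibrium. The quantity of interest is $y^*$. In an actor--critic algorithm, $y^*$ is the policy parameter and $x^*$ is its value function.

Borkar and Pattathil \cite{BP}, following \cite{TB}, used Alekseev's formula to obtain an all-time concentration bound for the finite dimensional scheme of \cite{B97} with martingale noise. In their bound the slow iterate inherits the whole tracking error of the fast one. See \cite{SBM} for recent bounds with Markov noise. For smooth drifts the slow iterate is known to inherit only the square of the tracking error \cite{MP,HDE,HLZ}, which extends the linear theory of \cite{KT}. A slow iterate of accuracy $n^{-1/2}$ then needs a fast iterate of accuracy $n^{-1/4}$, and this is sharp for the unmodified recursion \cite{SA}.

The same $n^{-1/4}$ rule appears in semiparametric statistics and in off-policy evaluation \cite{Newey,DML,KU}. If $x^*$ is H\"older of order $\beta_1$, the best rate for estimating it is $n^{-\beta_1/(2\beta_1+d)}$, so the rule demands $\beta_1>d/2$. Debiased methods also estimate an adjoint function $\nu$, defined below. If $\nu$ is H\"older of order $\beta_2$, their condition on the product of the two rates demands $\beta_1\beta_2>d^2/4$.

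Our aim is to find how rough the fast problem may be before the slow iterate must lose the rate $n^{-1/2}$. We show that the rate is retained when
\begin{equation}\label{thr}
\beta_1+\beta_2>d/2\qquad\text{and}\qquad\beta_1>d/4 .
\end{equation}
The second condition is not needed in the \emph{affine case}, where $H$ and $G$ are affine in $(z,z')$. Neither threshold can be lowered by any method. The scheme never estimates $\nu$, needs no smoothness of the stationary density, and does a bounded amount of work per sample on average.

Thresholds of this kind have been attained before by batch estimators from independent data, for particular targets. These include integral functionals of a density \cite{BR,BM} and bilinear functionals of regression functions \cite{RLTV08,LMNR,NR}; see also \cite{KZ} for Gaussian shift models. We know of no earlier result of this kind for a general nonlinear equation $h=0$, for a Bellman equation, for controlled Markov data, or for a recursive scheme. Several of our ingredients are classical. Recursions like (\ref{fast}) appear in \cite{Revesz,ZS}. Extrapolation in the stepsize is used in \cite{TT,DDB} and, for two time scales in fixed dimension, in \cite{MS}. Linearizing a dynamics on a space of polynomials is Carleman's idea \cite{Carleman}.

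We assume the following throughout.
\begin{itemize}
\item[\bf A1] Under $P_{y^*}$ the chain is uniformly ergodic, and the next state has a density bounded uniformly in the present state. Also $P_y(s,d\omega)=l(\omega,y)P_{y^*}(s,d\omega)$ for some function $l$.
\item[\bf A2] The functions $H,G,l$ are $C^\infty$ in $(z,z',y)$ within a fixed distance of $(x^*(s),x^*(s'),y^*)$. There they and each of their derivatives are bounded uniformly in $\omega$. In $\omega$ they need only be measurable.
\end{itemize}
It follows that the chains $P_y$ are uniformly ergodic with common constants for $y$ near $y^*$, and that $y\mapsto\varrho_y\in L^\infty$ is smooth. For the latter, the adjoint transition operator is smooth in $y$ on $L^\infty$, and has spectral radius less than one on functions of mean zero. The derivatives $A=-D_xh$ and $C=D_xg$ at $(x^*,y^*)$ have the form
\[
(Ax)(s)=A_0(s)x(s)-\int T(s,s')x(s')ds',\qquad Cx=\langle f,x\rangle:=\int f(s)^{\top}x(s)ds,
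\]
with bounded matrix functions $A_0,T,f$.
\begin{itemize}
\item[\bf A3] The fast ODE is stable: $z^\top A_0(s)z\ge\mu|z|^2$ for some $\mu>0$, and $\|e^{-tA}\|_{L^2\to L^2}\to0$ as $t\to\infty$. The Jacobian $\Gamma=D_yg+CA^{-1}D_yh$ of the reduced slow ODE has eigenvalues with real parts less than $-\kappa$, where $\kappa>1/2$. (For Hurwitz $\Gamma$ this is arranged by scaling $G$.)
\item[\bf A4] The function $x^*$ and the solution $\nu$ of $A^*\nu=f$ are H\"older of orders $\beta_1,\beta_2>0$, and $\beta>d/2$. Here $\beta:=\beta_1+\beta_2$ in the affine case and $\beta:=\min(2\beta_1,\beta_1+\beta_2)$ otherwise.
\end{itemize}

For example, an actor with policy $p_y$ and a temporal difference critic with discount $\gamma_0<1$ has $H=\text{reward}+\gamma_0z'-z$ and $G=H\,\nabla_y\log p_y(\text{action}\,|\,s)$. This is affine, and $A$ is coercive if $\varrho_{y^*}$ is bounded below. Soft $Q$-learning with $m$ actions is a non-affine example.

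We now specify the scheme. Choose $\theta\in(0,1/4)$ with $(1-2\theta)\beta>d/2$. Divide time into \emph{epochs} $N\le n<2N$, where $N=2^i$. In epoch $N$, partition $[0,1]^d$ into $k=2^{d\lfloor i(1-2\theta)/d\rfloor}\asymp N^{1-2\theta}$ dyadic cubes. Let $\Pi_n=\Pi$ project onto the space $\mathcal V$ of functions that are polynomials on each cube, of a fixed degree at least $\max(\beta_1,\beta_2)$. These spaces increase with $N$. Put $N_1=N+\lceil N^{1-\theta/2}\rceil$, $N_2=N+2\lceil N^{1-\theta/2}\rceil$ and
\[
a_n=a:=N^{-1+\theta},\qquad b_n=\frac1n\,\mathbf 1\{n\ge N_2\}.
\]
Thus the slow iterate rests after each refinement, for a vanishing fraction of the epoch. Let $R=1$ in the affine case, and otherwise let $R$ be an integer with $R\theta>1/2$. With $c_j=(-1)^{j-1}\binom Rj$, run
\begin{align}
x^j_{n+1}&=x^j_n+ja_n\,\Pi_n(\cdot,S_n)\,H(\omega_{n+1},x^j_n,y_n),\qquad 1\le j\le R,\label{fastR}\\
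y_{n+1}&=y_n+b_n\sum_{j=1}^Rc_j\,G(\omega_{n+1},x^j_n,y_n),\label{slowR}
\end{align}
with the $x^j$ started in $\mathcal V$. All copies use the same data. For $R=1$ this is (\ref{fast})--(\ref{slow}).

Section II develops the variation of constants formula. Section III derives error bounds within one epoch. The main results are Theorems \ref{thm:conc} and \ref{thm:clt} in Section IV.

\section{Alekseev's Formula for Observables}

Alekseev's formula transports each perturbation of a trajectory forward along the linearized flow. We instead transport an observable backward along a linear approximation of the noisy dynamics. This separates the effect of the noise into a deterministic shift, which can be cancelled, and a much smaller fluctuation.

Fix an epoch with $N$ large. The letters $K$ and $\kappa_x$ denote positive constants that do not depend on $N$ and may change from line to line. The same holds for constants in $O(\cdot)$. Put
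\[
\eta=ak\asymp N^{-\theta},\qquad \varepsilon=k^{-\min(\beta_1,\beta_2)/d},\qquad \pi=\pi_{y^*}.
\]
Take a basis $\{\phi_\alpha\}$ of $\mathcal V$ with $k\langle\phi_\alpha,\phi_{\alpha'}\rangle=\delta_{\alpha\alpha'}$. We choose the $\phi_\alpha$ uniformly bounded and each supported in one cube, with $O(1)$ of them per cube. For $e=\sum e_\alpha\phi_\alpha$, the norm $\|e\|=\max|e_\alpha|$ is equivalent to $\|e\|_\infty$ uniformly in $N$. The projection $\Pi$ is bounded on $L^\infty$, and
\[
\|x^*-\Pi x^*\|_\infty\le Kk^{-\beta_1/d},\qquad\|\nu-\Pi\nu\|_\infty\le Kk^{-\beta_2/d}.
\]
In coordinates, (\ref{fast}) adds $\eta\,\phi_\alpha(S_n)^\top H$ to the $\alpha$th coefficient. We describe the copy $j=1$. For the others, replace $(a,\eta)$ by $(ja,j\eta)$.

We use the following standard fact.

\smallskip\noindent
(P) \emph{Suppose $\|L\|\le K$ and $\|e^{tL}\|\le Ke^{-\kappa_xt}$. If $\|L'-L\|$ and $a$ are small, then $\|e^{tL'}\|\le Ke^{-\kappa_xt/2}$ and $\|(I+aL')^n\|\le Ke^{-\kappa_xan/2}$.}
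\smallskip

\noindent To see this, pass to the equivalent norm $\sup_{t\ge0}e^{\kappa_xt}\|e^{tL}x\|$.

\begin{lemma}\label{lem:gal}
There is $\hat x\in\mathcal V$ with $\Pi h(\hat x,y^*)=0$ and
\[
\|\hat x-x^*\|_\infty\le Kk^{-\beta_1/d},\qquad |g(\hat x,y^*)|\le Kk^{-\beta/d}.
\]
Let $\hat A=-\Pi D_xh(\hat x,y^*)$ on $\mathcal V$. The absolute row sums and column sums of the matrix $e^{-t\hat A}$ are at most $Ke^{-\kappa_xt}$. If $D_xg(\hat x,y^*)=\langle\hat f,\cdot\rangle$ and $\hat\nu=(\hat A^*)^{-1}\Pi\hat f$, then $\|\hat\nu-\nu\|_\infty\le K\varepsilon$.
\end{lemma}

\begin{proof}
Put $B_N=\Pi A_0\Pi+\mu(I-\Pi)$ and $T_N=\Pi T\Pi$. On $\mathcal V$ the operator $A^\circ=B_N-T_N$ equals $\Pi A$.

We first work in $L^2$, where $\|e^{-tB_N}\|\le e^{-\mu t}$. As $N\to\infty$, $B_N\to A_0$ and $B_N^*\to A_0^*$ strongly. Since $T$ is compact, $T_N\to T$ in norm. Expand $e^{-t(B_N-T_N)}$ in its Dyson series in $T_N$. Every term after the first contains a compact factor, and therefore converges in norm. Hence
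\[
\limsup_N\|e^{-tA^\circ}\|\le e^{-\mu t}+\|e^{-tA}-e^{-tA_0}\|.
\]
By A3 the right side is less than $1/2$ for some $t$. This gives exponential stability in $L^2$, uniformly in large $N$.

Next, $B_N$ acts on each cube separately, so $\|e^{-tB_N}x\|_\infty\le Ke^{-\mu t}\|x\|_\infty$ for $x\in\mathcal V$. Also $T$ maps $L^2$ boundedly into $L^\infty$. The identity
\[
e^{-tA^\circ}=e^{-tB_N}+\int_0^te^{-(t-t')B_N}\,T_N\,e^{-t'A^\circ}dt'
\]
now gives exponential stability on $\mathcal V$ in the supremum norm. The same argument applies to the adjoint.

In particular $(A^\circ)^{-1}$ is bounded on $\mathcal V$ in the supremum norm. The map $x\mapsto x+(A^\circ)^{-1}\Pi h(x,y^*)$ on $\mathcal V$ has derivative $O(\|x-x^*\|_\infty)$ and moves $\Pi x^*$ by $O(k^{-\beta_1/d})$. The contraction principle gives $\hat x$. Passing from $x^*$ to $\hat x$ changes $A_0,T,f$ uniformly by $O(\varepsilon)$, so (P) gives the row and column bounds. Further,
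\[
\hat A^*(\hat\nu-\Pi\nu)=\Pi A^*(\nu-\Pi\nu)+O(\varepsilon)=O(\varepsilon),
\]
which bounds $\hat\nu-\nu$. Finally,
\[
g(\hat x,y^*)=g(\hat x,y^*)+\langle\Pi\nu,h(\hat x,y^*)\rangle
=\langle\nu-\Pi\nu,A(\hat x-x^*)\rangle+O(\|\hat x-x^*\|_\infty^2).
\]
The last term is absent in the affine case.
\end{proof}

Let $e_n=x_n-\hat x$. Put $(J,\chi)=(1,0)$ in the affine case and $(J,\chi)=(2R,1)$ otherwise. Let $\mathcal P$ be the space of polynomials
\[
\Psi(e)=\sum_{i=1}^J\ \sum_{\alpha_1,\dots,\alpha_i}\Psi_{\alpha_1\dots\alpha_i}\,e_{\alpha_1}\cdots e_{\alpha_i}
\]
with symmetric coefficients and no constant term. Give it the norm
\[
\|\Psi\|_*=k\,\max_{i,\alpha_1}\sum_{\alpha_2,\dots,\alpha_i}|\Psi_{\alpha_1\dots\alpha_i}|.
\]
A bound on this norm says that each cube has influence $O(1/k)$. The sum of all absolute coefficients is at most $K\|\Psi\|_*$. With suprema over a fixed ball of $\|\cdot\|$,
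\begin{equation}\label{der}
k\sup|\partial_\alpha\Psi|+k\sum_{\alpha'}\sup|\partial_\alpha\partial_{\alpha'}\Psi|\le K\|\Psi\|_*.
\end{equation}
Let $\Delta(\omega,e,y)$ have coordinates $\phi_\alpha(s)^\top H(\omega,\hat x+e,y)$, and define
\[
F_\Psi(\omega,e,y)=\frac k\eta\big[\Psi(e+\eta\Delta(\omega,e,y))-\Psi(e)\big].
\]
Then
\begin{equation}\label{incr}
\Psi(e_{n+1})-\Psi(e_n)=aF_\Psi(\omega_{n+1},e_n,y_n).
\end{equation}
We work in a box $\mathcal B=\{\|e\|\le\delta_1,\ |y-y^*|\le\delta_1\}$, small enough for A2 to apply. In the next two lemmas $k$ is fixed and $\eta$ is a free small parameter.

\begin{lemma}\label{lem:gen}
There are linear maps $\mathcal L_\eta:\mathcal P\to\mathcal P$ and $\mathcal M_\eta:\mathcal P\to\mathbb R$ such that on $\mathcal B$,
\begin{equation}\label{gen}
\pi F_\Psi(\cdot,e,y^*)=\mathcal M_\eta\Psi+(\mathcal L_\eta\Psi)(e)+O\big(\chi\|\Psi\|_*\|e\|^{J+1}\big).
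\end{equation}
Both are polynomials in $\eta$ of degree less than $J$, with coefficients of norm at most $K$, and $\mathcal M_0=0$. For small $a$ and $\eta$,
\begin{equation}\label{stab}
\|(I+a\mathcal L_\eta)^n\|_*\le Ke^{-\kappa_xan}.
\end{equation}
Moreover $\mathcal L_\eta^{-1}$ and its first $R$ derivatives in $\eta$ have norm at most $K$.
\end{lemma}

\begin{proof}
Replace $\Delta(\omega,e,y^*)$ by its Taylor polynomial $\tilde\Delta$ of degree $J$ in $e$. Only $O(1)$ coordinates of $\Delta$ are nonzero, so by (\ref{der}) the error is as in (\ref{gen}). After this replacement, $\pi F_\Psi$ is the sum over $1\le\ell\le i\le J$ of
\[
\eta^{\ell-1}\binom i\ell\sum_{\alpha_1,\dots,\alpha_i}\Psi_{\alpha_1\dots\alpha_i}\ k\,\pi\big[\tilde\Delta_{\alpha_1}\cdots\tilde\Delta_{\alpha_\ell}\big]\ e_{\alpha_{\ell+1}}\cdots e_{\alpha_i}.
\]
A term vanishes unless $\alpha_1,\dots,\alpha_\ell$ belong to one cube $Q$. Split the expectation according to the cube $Q'$ that contains $s'$. By A1, $\pi(s\in Q,s'\in Q')\le K/k^2$. Thus $k\pi[\cdots]$ is a sum over $Q'$ of polynomials in the variables of $Q$ and $Q'$, with coefficients $O(1/k)$.

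Fix one index in one of the resulting coefficient arrays, and sum absolute values over all other indices. There are three cases.
\begin{itemize}
\item The fixed index is one of $\alpha_{\ell+1},\dots,\alpha_i$. The coefficients of $\Psi$ then sum to at most $\|\Psi\|_*/k$, and the sum over $Q'$ is $O(1)$.
\item It is a variable of $Q$. This leaves $O(1)$ choices for $\alpha_1$, and the same estimate applies.
\item It is a variable of $Q'$. This fixes $Q'$ and gives a factor $O(1/k)$, while all coefficients of $\Psi$ sum to at most $K\|\Psi\|_*$.
\end{itemize}
In each case the total is at most $K\|\Psi\|_*/k$, and symmetrization preserves this bound. Let $\mathcal L_\eta\Psi$ be the part of degrees $1$ to $J$. Let $\mathcal M_\eta\Psi$ be the constant term, which is $O(\|\Psi\|_*)$. The part of higher degree goes into the error in (\ref{gen}), and is absent in the affine case.

At $\eta=0$ only $\ell=1$ remains. By Lemma \ref{lem:gal}, $k\pi\tilde\Delta$ equals $-\hat Ae$ plus terms of higher degree. Hence $\mathcal M_0=0$ and $\mathcal L_0=\mathcal D+\mathcal N$, where $(e^{t\mathcal D}\Psi)(e)=\Psi(e^{-t\hat A}e)$ and $\mathcal N$ is bounded and strictly raises the degree.

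Use the column bound of Lemma \ref{lem:gal} for the fixed index and the row bound for the other indices. This gives $\|e^{t\mathcal D}\|_*\le Ke^{-\kappa_xt}$. The Dyson series in $\mathcal N$ has at most $J$ terms, so $e^{t\mathcal L_0}$ is also exponentially stable. Now (P) gives (\ref{stab}) and a bound on $\mathcal L_\eta^{-1}=-\int_0^\infty e^{t\mathcal L_\eta}dt$. The derivatives are bounded by repeated use of $\partial_\eta\mathcal L_\eta^{-1}=-\mathcal L_\eta^{-1}(\partial_\eta\mathcal L_\eta)\mathcal L_\eta^{-1}$.
\end{proof}

For $N\le n'\le n\le2N$ and $\Psi\in\mathcal P$, put $\Psi_i=(I+a\mathcal L_\eta)^{n-i}\Psi$. Summing the increments of $\Psi_i(e_i)$ by means of (\ref{incr}) gives our variation of constants formula:
\begin{equation}\label{alek}
\Psi(e_n)=\Psi_{n'}(e_{n'})+a\sum_{i=n'}^{n-1}\big[F_{\Psi_{i+1}}(\omega_{i+1},e_i,y_i)-(\mathcal L_\eta\Psi_{i+1})(e_i)\big].
\end{equation}

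We shall apply it to an observable whose increments cancel the dependence of the slow drift on $e$. Define the ideally debiased increment
\[
\psi(\omega,y)=G(\omega,x^*,y)+\nu(s)^\top H(\omega,x^*,y).
\]
Its mean is $\pi_y\psi(\cdot,y)=g(x^*,y)+\langle\nu,h(x^*,y)\rangle$. This vanishes at $y^*$ and has derivative $\Gamma$ there.

\begin{lemma}\label{lem:cor}
There are $\Psi^\eta\in\mathcal P^q$ with $\|\Psi^\eta\|_*\le K$ and $B(\eta)\in\mathbb R^q$ with the following properties. On $\mathcal B$, the function $D^\eta(\omega,e,y)=G(\omega,\hat x+e,y)+F_{\Psi^\eta}(\omega,e,y)$ satisfies
\begin{align}
D^\eta(\omega,e,y)&=\psi(\omega,y)+O(\|e\|+\eta+\varepsilon),\label{close}\\
\pi_yD^\eta(\cdot,e,y)&=\Gamma(y-y^*)+B(\eta)+O\big(k^{-\beta/d}+\chi\|e\|^{J+1}\big)\nonumber\\
&\qquad+O\big(|y-y^*|(|y-y^*|+\|e\|+\eta+\varepsilon)\big).\label{drift}
\end{align}
Moreover $\sum_jc_jB(j\eta)=O(\chi\eta^R)$.
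\end{lemma}

\begin{proof}
Let $\tilde g$ be the Taylor polynomial of degree $J$ of $g(\hat x+e,y^*)-g(\hat x,y^*)$. Each pair of cubes contributes coefficients $O(k^{-2})$, so $\|\tilde g\|_*\le K$. Put
\[
\Psi^\eta=-\mathcal L_\eta^{-1}\tilde g,\qquad B(\eta)=\mathcal M_\eta\Psi^\eta .
\]
Then (\ref{gen}) and Lemma \ref{lem:gal} give (\ref{drift}) at $y=y^*$.

Comparing terms of degree one in $\mathcal L_0\Psi^0=-\tilde g$ shows that the linear part of $\Psi^0$ is $\langle\hat\nu,e\rangle$. Since $\|\Psi^\eta-\Psi^0\|_*\le K\eta$, (\ref{der}) gives
\[
k\sum_\alpha\partial_\alpha\Psi^\eta(e')\,\phi_\alpha(s)^\top=\hat\nu(s)^\top+O(\|e'\|+\eta).
\]
Apply this on the segment from $e$ to $e+\eta\Delta$, and use Lemma \ref{lem:gal}. We obtain (\ref{close}), together with the same estimate for the derivatives in $y$ of its two sides. As $\pi_y$ is smooth in total variation, the derivative of $y\mapsto\pi_yD^\eta(\cdot,e,y)$ is
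\[
\Gamma+O(|y-y^*|+\|e\|+\eta+\varepsilon).
\]
This proves (\ref{drift}).

Finally, $B(0)=0$ and $B$ has $R$ bounded derivatives. Up to sign, $\sum_jc_jB(j\eta)$ is its $R$th forward difference at $0$, hence is $O(\eta^R)$. In the affine case $\mathcal M_\eta=\mathcal M_0=0$, so $B=0$.
\end{proof}

\section{Error Bounds}

Fix $\gamma>0$ such that
\[
4\gamma\le\min\Big\{\theta,\ \ \frac{(1-2\theta)\min(\beta_1,\beta_2)}d,\ \ \frac{(1-2\theta)\beta}d-\frac12,\ \ \kappa-\frac12\Big\}.
\]
In the non-affine case require also $\gamma\le R\theta-1/2$. Put $\gamma'=\gamma/(4R)$ and $\tau=\tau_N=\lceil N^{\gamma'}\rceil$. Then
\begin{equation}\label{exps}
\tau^2\le KN^{\gamma/2},\qquad \tau^2\sqrt\eta+\varepsilon\le KN^{-3\gamma/2},\qquad
k^{-\beta/d}+\tau^2a+\chi\eta^R+\chi(\tau^2\sqrt\eta)^{J+1}\le KN^{-1/2-\gamma}.
\end{equation}

For the analysis, clip the arguments $(z,z',y)$ of $H,G,l$ to a small neighbourhood of $(x^*(s),x^*(s'),y^*)$. We take $\delta_1$ so small that this has no effect on $\mathcal B$. The increments are then always bounded. On the event constructed in Section IV the clipping is never active, so the conclusions hold for the original scheme.

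\subsection{The Markov noise}

Call $F(\omega,e,y)$ \emph{$(\Lambda,\sigma)$-regular} if $|F|\le\bar F(s)\le\Lambda$ for some $\bar F$ with $\int\bar F^2ds\le\sigma^2$, and
\[
|F(\omega,e,y)-F(\omega,e',y')|\le\Lambda\Big(|y-y'|+\sum_\alpha W_\alpha(s,s')\,|e_\alpha-e'_\alpha|\Big)
\]
for some $W_\alpha\ge0$ with $\iint W_\alpha\,ds\,ds'\le1/k$. A function that is regular on a box is extended to all $(e,y)$ by clipping $y$ and each $e_\alpha$. This preserves regularity.

The function $G(\omega,\hat x+e,y)$ is $(K,K)$-regular on $\mathcal B$, because it depends on $e_\alpha$ only when $s$ or $s'$ lies in the cube of $\alpha$. The function $F_\Psi$ is $(K\|\Psi\|_*,K\|\Psi\|_*)$-regular on $\mathcal B$. Indeed, its dependence on $e_\alpha$ through $\Delta$ is of the same local kind. The remaining part of $\partial_\alpha F_\Psi$ is at most $Kk\sum_{\alpha'}\sup|\partial_\alpha\partial_{\alpha'}\Psi|$, summed over $\alpha'$ in the cube of $s$. By (\ref{der}) this has integral at most $K\|\Psi\|_*/k$.

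\begin{lemma}\label{lem:noise}
For $N\le i<2N$ let $w_i$ be deterministic numbers and $F_i$ deterministic $(\Lambda,\sigma)$-regular functions. Put
\[
\xi_i=F_i(\omega_{i+1},e_i,y_i)-\pi_{y_i}F_i(\cdot,e_i,y_i).
\]
Given $\mathcal F_N$, with probability at least $1-K\tau e^{-\tau}$,
\[
\Big|\sum_iw_i\xi_i\Big|\le K\tau^2\big[\sigma\|w\|_2+\Lambda(\|w\|_\infty+a\|w\|_1)\big].
\]
\end{lemma}

\begin{proof}
The first $\tau$ terms contribute at most $2\tau\Lambda\|w\|_\infty$. For $i\ge N+\tau$ put $i'=i-\tau$. Then $|y_i-y_{i'}|\le Ka\tau$ and $|e_{i,\alpha}-e_{i',\alpha}|\le K\eta\,n_\alpha$. Here $n_\alpha$ counts the visits of $S_{i'},\dots,S_{i-1}$ to the cube of $\alpha$. These counts are $\mathcal F_{i-1}$-measurable and $\sum n_\alpha\le K\tau$.

Given $\mathcal F_{i-1}$, the pair $(S_i,S_{i+1})$ has a bounded density, as does $(s,s')$ under $\pi_y$. So replacing $(e_i,y_i)$ by $(e_{i'},y_{i'})$ changes $\mathbb E[\xi_i|\mathcal F_{i'}]$ by at most
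\[
K\Lambda(a\tau+\eta\tau/k)\le K\Lambda a\tau .
\]
Couple the chain, step by step from time $i'$, with the chain whose parameter is frozen at $y_{i'}$. This shows that the law of $\omega_{i+1}$ given $\mathcal F_{i'}$ is within $K(a\tau^2+e^{-\tau/K})$ of $\pi_{y_{i'}}$ in total variation. Therefore
\[
|\mathbb E[\xi_i|\mathcal F_{i'}]|\le K\Lambda a\tau^2,\qquad\mathbb E[|\xi_i|^2|\mathcal F_{i'}]\le K\sigma^2 .
\]
Along each residue class modulo $\tau+1$, the variables $w_i(\xi_i-\mathbb E[\xi_i|\mathcal F_{i'}])$ are martingale differences. Freedman's inequality \cite{Freedman} states that a martingale with increments bounded by $M$ and predictable variance at most $V$ exceeds $\sqrt{2V\tau}+M\tau$ in absolute value with probability at most $2e^{-\tau}$. Apply it to each class and each coordinate, and add.
\end{proof}

Fix a deterministic $r>0$. No constant below depends on $r$. For $N\le n\le2N$ define
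\[
E_n=\{|y_i-y^*|\le r\ \text{ for all } N\le i<n\}.
\]
The next three proofs invoke Lemma \ref{lem:noise} at most $KN^2$ times in all, each time with deterministic data. Let $\mathcal G_N(r)$ be the event that all the resulting estimates hold. Then
\begin{equation}\label{good}
\mathbb P(\mathcal G_N(r)^c\,|\,\mathcal F_N)\le KN^3e^{-\tau}.
\end{equation}

\subsection{Deviation bound for $\{x_n\}$}

\begin{lemma}\label{lem:x}
There are $\delta_0,r_0>0$ and $K_0\ge1$ such that the following holds. Suppose $r\le r_0$ and $\|x^j_N-x^*\|_\infty\le\delta_0$ for all $j$. Then on $\mathcal G_N(r)\cap E_n$, each copy satisfies $(e_i,y_i)\in\mathcal B$ for $N\le i<n$, and
\[
\|e_i\|\le\rho:=K_0(r+\tau^2\sqrt\eta),\qquad N_1\le i\le n.
\]
If $n=2N$, then also $\|x^j_{2N}-x^*\|_\infty\le\delta_0$.
\end{lemma}

\begin{proof}
While the iterates are in $\mathcal B$,
\[
e_{i+1}=(I-a\hat A)e_i+a\,O(\|e_i\|^2+r)+a\Xi_i,
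\]
where $\Xi_i=k\Delta(\omega_{i+1},e_i,y_i)-k\pi_{y_i}\Delta(\cdot,e_i,y_i)$.

Consider one coordinate of $a\sum_{i<n}(I-a\hat A)^{n-1-i}\Xi_i$. By (P) and the row bound, it has the form treated in Lemma \ref{lem:noise}, with
\[
w_i=ae^{-\kappa_xa(n-i)},\qquad F_i=k\sum_\alpha v^i_\alpha\Delta_\alpha,\qquad\sum_\alpha|v^i_\alpha|\le K .
\]
Here $\bar F_i\le Kk$ and $\int\bar F_i\le K$, so $F_i$ is $(Kk,K\sqrt k)$-regular. Also $\|w\|_2\le K\sqrt a$, $\|w\|_\infty\le a$ and $\|w\|_1\le K$. The coordinate is therefore at most $K\tau^2\sqrt\eta$. Consequently, up to and including the first exit from $\mathcal B$,
\[
\|e_n\|\le K\delta_0e^{-\kappa_xa(n-N)}+K(r+\tau^2\sqrt\eta)+K\delta_1\sum_{i=N}^{n-1}ae^{-\kappa_xa(n-i)}\|e_i\|.
\]
Choose $\delta_1$ small. Induction on $n$ then gives
\[
\|e_n\|\le2K\delta_0e^{-\kappa_xa(n-N)/2}+2K(r+\tau^2\sqrt\eta).
\]
For small $\delta_0,r_0$ and large $N$ this is below $\delta_1$, so $e_n$ does not exit. Since $a(N_1-N)\ge N^{\theta/2}$, the first term is negligible for $n\ge N_1$. Finally choose $r_0$ so much smaller than $\delta_0$ that $K(\rho+\varepsilon)\le\delta_0$.
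\end{proof}

\subsection{Deviation bound for $\{\Psi(e_n)\}$}

The fast iterate is only accurate to about $\sqrt\eta\asymp N^{-\theta/2}$. Its observables concentrate at the much finer scale $\sqrt a$.

\begin{lemma}\label{lem:obs}
Under the hypotheses of Lemma \ref{lem:x}, put $\bar\Psi^\eta=-\mathcal M_\eta\mathcal L_\eta^{-1}\Psi^\eta$. For $N_2\le n\le2N$, on $\mathcal G_N(r)\cap E_n$,
\[
|\Psi^\eta(e_n)-\bar\Psi^\eta|\le K\big(r+\tau^2\sqrt a+\chi\rho^{J+1}\big).
\]
\end{lemma}

\begin{proof}
Use (\ref{alek}) with $\Psi=\Psi^\eta$ and $n'=N_1$. By (\ref{gen}) and Lemma \ref{lem:x}, the $i$th bracket there equals
\[
\mathcal M_\eta\Psi_{i+1}+\|\Psi_{i+1}\|_*\,O(r+\chi\rho^{J+1})+\xi_i ,
\]
where $\xi_i$ is the centred value of $F_{\Psi_{i+1}}$. By (\ref{stab}), $\|\Psi_i\|_*\le Ke^{-\kappa_xa(n-i)}$.

The first terms give a geometric series with sum $\bar\Psi^\eta+O(e^{-\kappa_xN^{\theta/2}})$. The initial term $\Psi_{N_1}(e_{N_1})$ is as small as this error. The second terms contribute $O(r+\chi\rho^{J+1})$. For the third, apply Lemma \ref{lem:noise} with $w_i=ae^{-\kappa_xa(n-i)}$ and $\Lambda=\sigma=K$. This gives $O(\tau^2\sqrt a)$.
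\end{proof}

\subsection{Deviation bound for $\{y_n\}$}

Since $\pi\psi(\cdot,y^*)=0$, uniform ergodicity gives a bounded solution $v$ of the Poisson equation for $\psi(\cdot,y^*)$. That is,
\[
\tilde\psi(\omega)=\psi(\omega,y^*)+v(s')-v(s)\quad\text{satisfies}\quad P_{y^*}\tilde\psi=0,
\]
where $P_y\tilde\psi(s)=\int\tilde\psi(\omega)P_y(s,d\omega)$. Define
\[
\zeta_{i+1}=\tilde\psi(\omega_{i+1})-P_{y_i}\tilde\psi(S_i),\qquad\Phi(n,n')=\prod_{i=n'}^{n-1}(I+b_i\Gamma).
\]
The $\zeta_i$ are bounded martingale differences.

\begin{lemma}\label{lem:y}
Under the hypotheses of Lemma \ref{lem:x}, for $N\le n\le2N$, on $\mathcal G_N(r)\cap E_n$,
\[
y_n-y^*=\Phi(n,N)(y_N-y^*)+\sum_{i=N}^{n-1}b_i\Phi(n,i+1)\zeta_{i+1}+O\big(r^2+N^{-\gamma}r+N^{-1/2-\gamma}\big).
\]
\end{lemma}

\begin{proof}
There is nothing to prove for $n\le N_2$. Write $\mathcal E=r^2+N^{-\gamma}r+N^{-1/2-\gamma}$. By (\ref{exps}),
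\[
\rho+\varepsilon\le K(r+N^{-3\gamma/2}),\qquad\chi\rho^{J+1}\le K\mathcal E .
\]
For the $j$th copy put
\[
F^j(\omega,e,y)=D^{j\eta}(\omega,e,y)-\psi(\omega,y^*)+P_y\tilde\psi(s),\qquad
\Theta^j_i=v(S_i)+\frac{\Psi^{j\eta}(e^j_i)-\bar\Psi^{j\eta}}{ja}.
\]
By stationarity, $\pi_yF^j=\pi_yD^{j\eta}$. Let $\xi^j_i$ be the centred value of $F^j$, as in Lemma \ref{lem:noise}. From (\ref{incr}) we get the identity
\[
G(\omega_{i+1},x^j_i,y_i)=\pi_{y_i}D^{j\eta}(\cdot,e^j_i,y_i)+\zeta_{i+1}+\xi^j_i-(\Theta^j_{i+1}-\Theta^j_i).
\]
Multiply by $c_j$ and sum over $j$, noting that $\sum c_j=1$. By Lemmas \ref{lem:cor} and \ref{lem:x}, for $N_2\le i<n$,
\[
\sum_jc_j\,\pi_{y_i}D^{j\eta}(\cdot,e^j_i,y_i)=\Gamma(y_i-y^*)+O(\mathcal E).
\]
Insert this in (\ref{slowR}) and solve the resulting linear recursion. Within the epoch $\Phi$ is bounded and $\sum b_i\le1$, so the terms $O(\mathcal E)$ contribute $O(\mathcal E)$. Two sums remain for each $j$.

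By (\ref{close}), $F^j$ is $(K,K(\rho+\varepsilon))$-regular on the box $\{\|e\|\le\rho,\ |y-y^*|\le r\}$. Lemma \ref{lem:noise} gives
\[
\Big|\sum_{i=N_2}^{n-1}b_i\Phi(n,i+1)\xi^j_i\Big|\le K\tau^2\big((\rho+\varepsilon)N^{-1/2}+a\big)\le K\mathcal E .
\]

On $N_2\le i<n$, the weights $b_i\Phi(n,i+1)$ have size and total variation $O(1/N)$. Summation by parts and Lemma \ref{lem:obs} give
\[
\Big|\sum_{i=N_2}^{n-1}b_i\Phi(n,i+1)(\Theta^j_{i+1}-\Theta^j_i)\Big|\le\frac KN+\frac K{Na}\big(r+\tau^2\sqrt a+\chi\rho^{J+1}\big).
\]
This is at most $K\mathcal E$, because $1/(Na)=N^{-\theta}$ and $\sqrt a/(Na)=N^{-1/2-\theta/2}$.
\end{proof}

\section{Concentration Bounds}

\subsection{Concentration of $|y_n-y^*|$}

Let $n_0$ be a large power of $2$ and condition on $\mathcal F_{n_0}$. Suppose that $\|x^j_{n_0}-x^*\|_\infty\le\delta_0$ for all $j$, and put $\delta=|y_{n_0}-y^*|$.

We have $\sum_{i=n'}^{n-1}b_i=\log(n/n')+O(n'^{-\theta/2})$, and the factors of $\Phi$ commute. Hence, for some $\kappa'>\kappa$,
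\begin{equation}\label{Phi}
\Phi(n,n')=(n/n')^\Gamma\big(I+O(n'^{-\theta/2})\big),\qquad\|\Phi(n,n')\|\le K(n'/n)^{\kappa'}.
\end{equation}
Put
\[
Y_n=\sum_{i=n_0}^{n-1}b_i\Phi(n,i+1)\zeta_{i+1}.
\]
The process $\Phi(2N,n)Y_n$, $n\le2N$, is a martingale. Its increments have deterministic bounds whose squares sum to at most $K\sum_{i\le2N}i^{-2}(i/N)^{2\kappa}\le K/N$. For $n\ge N$ the matrix $\Phi(2N,n)^{-1}$ is bounded. The maximal Azuma--Hoeffding inequality gives
\begin{equation}\label{azuma}
\mathbb P\Big(\max_{N\le n\le2N}|Y_n|>tN^{-1/2}\Big)\le2q\,e^{-t^2/K}.
\end{equation}

For a constant $K_1\ge1$ to be chosen, set
\[
r_N=K_1\big(\delta(n_0/N)^\kappa+\tau_NN^{-1/2}\big).
\]
Let $\mathcal G$ be the event that, for every epoch $N\ge n_0$, both $\mathcal G_N(r_N)$ and $\max_{N\le n\le2N}|Y_n|\le\tau_NN^{-1/2}$ hold. By (\ref{good}) and (\ref{azuma}), $\mathbb P(\mathcal G^c)\le\exp(-n_0^{\gamma'}/2)$ for large $n_0$.

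We show by induction that on $\mathcal G$, $|y_i-y^*|\le r_N$ whenever $i$ lies in epoch $N$. This holds at $i=n_0$. Suppose it holds for all $i<n$. If $\delta$ is small and $n_0$ is large, then every $r_N\le r_0$. Lemma \ref{lem:x} then passes its own hypothesis from each epoch to the next. Chaining Lemma \ref{lem:y} over the epochs gives
\[
|y_n-y^*-Y_n|\le K\delta\Big(\frac{n_0}n\Big)^\kappa+K\sum_{n_0\le N<n}\Big(\frac Nn\Big)^{\kappa'}\big[r_N^2+N^{-\gamma}r_N+N^{-1/2-\gamma}\big],
\]
where $N$ runs over powers of $2$. For any fixed $K_1$, the bracket is at most $\delta(n_0/N)^\kappa+N^{-(1+\gamma)/2}$ once $\delta$ is small and $n_0$ is large. Since $\kappa'>\kappa>(1+\gamma)/2$, the sums are geometric. Thus
\begin{equation}\label{expansion}
|y_n-y^*-Y_n|\le K_2\big(\delta(n_0/n)^\kappa+n^{-(1+\gamma)/2}\big),
\end{equation}
with $K_2$ independent of $K_1$. The choice $K_1=K_2+1$ closes the induction. In particular the clipping is never active on $\mathcal G$.

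Finally, apply (\ref{azuma}) in epoch $N=2^i$ with $t^2=K\log(2qi^2/p)$, and sum over $i$. Together with (\ref{expansion}), this proves our main result.

\begin{theorem}\label{thm:conc}
Assume A1--A4. There are $\delta_*,C_1,\gamma'>0$ such that the following holds for (\ref{fastR})--(\ref{slowR}) and every sufficiently large power of two $n_0$. Suppose
\[
|y_{n_0}-y^*|\le\delta_*,\qquad\max_j\|x^j_{n_0}-x^*\|_\infty\le\delta_* .
\]
Then for every $p\in(0,1)$, with conditional probability at least $1-p-\exp(-n_0^{\gamma'}/2)$ given $\mathcal F_{n_0}$,
\[
|y_n-y^*|\le C_1\Big(\frac{n_0}n\Big)^\kappa|y_{n_0}-y^*|+C_1\sqrt{\frac{\log\log n+\log(1/p)}n}\qquad\text{for all }n\ge n_0 .
\]
\end{theorem}

\subsection{The limit law}

Let $\Omega=\pi(\tilde\psi\tilde\psi^\top)$. This is the long run covariance of $\psi(\omega_n,y^*)$ under $P_{y^*}$.

\begin{theorem}\label{thm:clt}
In the setting of Theorem \ref{thm:conc}, condition on the event $\mathcal G$, which has probability at least $1-\exp(-n_0^{\gamma'}/2)$. Then $\sqrt n\,(y_n-y^*)$ converges in law to a centred Gaussian with covariance
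\[
\Sigma=\int_0^\infty e^{(\Gamma+I/2)t}\,\Omega\,e^{(\Gamma+I/2)^\top t}\,dt .
\]
\end{theorem}

\begin{proof}
By (\ref{expansion}) and $\kappa>1/2$, it suffices to treat $\sqrt n\,Y_n$. From the first time that $|y_i-y^*|$ exceeds the current $r_N$, replace the $\zeta_{i+1}$ by independent bounded centred vectors with covariance $\Omega$. This changes nothing on $\mathcal G$, and the conditional covariances now tend to $\Omega$ uniformly.

The increments of $\sqrt n\,Y_n$ are uniformly $o(1)$. By (\ref{Phi}), and because the rests occupy a vanishing fraction of each epoch, its predictable covariance tends to
\[
\int_0^1t^{-2}\,t^{-\Gamma}\,\Omega\,t^{-\Gamma^\top}dt=\Sigma .
\]
Under these two conditions the martingale central limit theorem \cite[Ch.~3]{HH} gives stable convergence to the Gaussian law. As $\Sigma$ is deterministic, the convergence persists after conditioning on any event of positive probability.
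\end{proof}

This is the limit law of the one time scale recursion $y_{n+1}=y_n+n^{-1}\psi(\omega_{n+1},y_n)$, which uses the exact functions $x^*$ and $\nu$. Premultiplying $G$ by the gain $-\Gamma^{-1}$ gives the covariance $\Gamma^{-1}\Omega\Gamma^{-\top}$. No gain is needed when $y^*$ is simply a functional of $x^*$, since then $\Gamma=-I$.

\subsection{Sharpness}

Let the data be i.i.d., with $S$ having a density bounded above and below. Let $Z_1,Z_2$ be binary variables. Consider two problems, both with $\Gamma=-1$.

\begin{itemize}
\item \emph{Missing data.} We observe $U=(Z_1,Z_1Z_2)$, where $Z_1$ and $Z_2$ are independent given $S$ and $\mathbb E[Z_1|S]$ is bounded below. Take $H=Z_1(Z_2-z)$ and $G=z-y$. This is affine, with
\[
x^*=\mathbb E[Z_2|S],\qquad \nu=1/\mathbb E[Z_1|S],\qquad y^*=\mathbb EZ_2 .
\]
\item \emph{Expected conditional covariance.} We observe $U=(Z_1,Z_2)$. Take $H=(Z_1-z_1,\,Z_2-z_2)$ and $G=(Z_1-z_1)(Z_2-z_2)-y$. Then
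\[
x^*=\mathbb E[U|S],\qquad \nu=0,\qquad y^*=\mathbb E\,\mathrm{Cov}(Z_1,Z_2|S).
\]
\end{itemize}

Robins, Tchetgen Tchetgen, Li and van der Vaart \cite{RTLV09} proved the following for both problems. Let the two unknown functions range over H\"older balls of orders $s_1,s_2$ with $s_1+s_2<d/2$. These functions are $x^*$ and $\nu$ in the first problem, and the two components of $x^*$ in the second. Then no estimator of $y^*$ converges uniformly faster than
\[
n^{-2(s_1+s_2)/(2(s_1+s_2)+d)},
\]
which is slower than $n^{-1/2}$.

The first problem therefore excludes the rate $n^{-1/2}$ when $\beta_1+\beta_2<d/2$, even in the affine case. The second excludes it when $\beta_1<d/4$, whatever $\beta_2$ is. Above the thresholds, our constants are uniform over such balls. The only non-quantitative step was the compactness argument in Lemma \ref{lem:gal}, and it is not needed when $A$ is coercive, as it is here. A histogram computed from an initial part of the data supplies the starting point. Hence both thresholds in (\ref{thr}) are sharp.

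In these two problems $\psi(\cdot,y^*)$ is the efficient influence function \cite{RLTV08}. Theorem \ref{thm:clt} then attains the semiparametric variance bound.

Some correction is needed outside the affine case. Take i.i.d.\ uniform states, $H=U-z$ with independent fair signs $U$, $G=z^2-y$, and piecewise constant $x_n$. Each coefficient of $x_n$ has stationary variance $\eta/(2-\eta)$. The drift in (\ref{slow}) is then biased by an amount of order $\eta\gg n^{-1/2}$.

\section{Conclusion}

Near a stable equilibrium, the slow iterate of a two time scale scheme can keep the parametric rate down to the smoothness at which every method loses it. This holds for nonlinear drifts and controlled Markov noise, although the fast iterate may be very inaccurate. The reason is that the slow iterate sums the fast iterate along its path. Up to a telescoping term, this sum already contains the adjoint correction that debiased methods estimate separately.

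Our result is local, in that it needs a starting point of fixed accuracy. It does not cover equality in (\ref{thr}), and the constants, including the number $R$ of copies in the non-affine case, grow as the thresholds are approached. Chains without a transition density and increments that are not smooth in the fast iterate, such as those of ordinary $Q$-learning, remain to be treated.

\end{document}
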